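# The Price of Never Abandoning a Rescued Bank Under Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regulator who injects equity into a random interbank network whose unit loans are revealed only when they are written down. A default costs $1$ and an injection costs $K$. For a single configuration model, Xu (2017) found that the asymptotically optimal open-loop policy never abandons a bank it has rescued. We determine how far this rule extends. In large sparse networks composed of several markets, the worst-case ratio between the best cost under the rule and the unrestricted optimum is exactly $\rho(K)$, an explicit supremum over Poisson laws. It exceeds $1$ for every $K>0$ and equals $\ln K-\ln\ln K+o(1)$ as $K\to\infty$. The upper bound holds for any fixed number of markets. It is approached with two markets and bounded degrees, in networks where the regulator gains by briefly supporting banks that will fail anyway. Without sparsity, the ratio can be linear in the number of banks even in one market.

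| Important formulations and programs | Section |
|---|---|
| Stochastic control problems (SCP) | 4 |
| The constant $\rho(K)$ | 5 |
| Relaxed program (RP) | 7 |

# Part 1. Introduction

## 1. Introduction

A regulator facing a default cascade must decide about each distressed bank before knowing how much more that bank will lose. Xu (2017) models this with a directed configuration model. The loans owed by a defaulted bank are written down after independent exponential delays, and each write-down reveals one link. The regulator may answer it with one unit of equity.

A principal conclusion of that paper is that support, once given, should continue, so that no rescued bank ever defaults. We call a policy with this property *committed*. The rule is attractive because equity given to a bank that later fails looks wasted: the bank passes on the same losses in the end.

That reasoning ignores when the losses are passed on. In a single configuration model all loans are matched in one pool, so the next write-down has the same law whichever debtor causes it. Now suppose the banks form two sectors, and each balance sheet states how many loans went to each sector. Postponing a default in one sector lets the losses from the other arrive first. The regulator then learns which of the *other* banks are cheap to save before it has to choose among them.

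We show that this effect survives in the large network limit, and we compute the largest factor it can be worth.

## 2. Relations to previous literature

Amini, Cont and Minca (2016) find the size of an uncontrolled cascade in the configuration model. Amini, Minca and Sulem (2015, 2017) introduce control with sequentially revealed links and treat finite networks by dynamic programming. The closest work to ours is Xu (2017). It optimizes over open-loop policies, whose decisions depend only on the scaled step number and the state of the selected bank. Under a stability condition, the optimal such policy is committed (Theorem 10.2 and Section 10.3 there). Amini, Cao and Sulem (2021) let a planner protect a type-dependent fraction of the links. These last two papers match all loans in one pool.

Contagion without dynamic control is well understood beyond one pool. Hurd, Gleeson and Melnik (2017) treat assortative networks, and Detering, Meyer-Brandis, Panagiotou and Ritter (2018) treat block models. We know of no earlier bound on the cost of commitment in such networks.

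That delay can inform a regulator is a known idea. In Nosal and Ordoñez (2013) a government postpones bailouts to learn the nature of a shock. In König, Mayer and Pothier (2022) an authority delays resolving a bank to learn whether it is solvent. In our example the fate of the supported banks is essentially known from the start, and the support only changes the order in which other banks record losses.

Three of our tools are borrowed. Independent labels on half links, with a uniform law of large numbers, follow Janson and Luczak (2007). The convex comparison of Bernoulli sums goes back to Hoeffding (1956). Our committed policy samples from the posterior of a hindsight decision, a form of the posterior matching studied by Kesselheim, Molinaro, Patton and Singla (2026).

## 3. Contributions

We keep the unit loans, the clocks and the objective of Xu (2017), and allow the loans to be matched in several markets.

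1. For sparse networks with any fixed number of markets, committed policies come asymptotically within the factor $\rho(K)$ of every adapted policy (Theorem 10.1). No stability condition is needed.
2. For every $K>0$, this factor cannot be lowered for two markets and bounded degrees (Theorem 10.2). The better policy is open-loop with a single switch.
3. In the original one-market problem, without the sparsity assumption, commitment can lose a factor of order $n$ for fixed $K$ (Theorem 10.3).

Part 2 describes the model. Part 3 develops the bounds, states the main results in Section 10, and collects the longer proofs in Section 11. Part 4 concludes.

# Part 2. Model Description and Dynamics

## 4. Basic setup

There are $n$ banks and $R$ markets. Bank $v$ has a type $x_v=(i,j,c)\in\mathbb N_0^R\times\mathbb N_0^R\times\mathbb N_0$. In market $r$ it has made $i_r$ unit loans (in half links) and owes $j_r$ unit loans (out half links). Its initial equity is $c$. We write $|i|=\sum_r i_r$.

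Market $r$ has $m_r$ half links of each kind. They are matched uniformly, and independently across markets. Loops and multiple links are allowed. The case $R=1$ is the model of Xu (2017). If every bank borrows in at most one market, the markets are simply sectors of borrowers.

### 4.1. Initial condition

The banks with $c=0$ default at time $0$. The regulator knows all types and no links.

### 4.2. Dynamics

When a bank defaults, each of its out half links receives an independent exponential clock of mean one. A *step* occurs when a clock rings. The link is revealed and its creditor records one loss. If the creditor has not defaulted, the regulator may then give it one unit of equity, which we call an *intervention*. A bank defaults, irreversibly, if after this decision its recorded losses reach $c$ plus the interventions it has received. In particular,

$$\text{a bank that is solvent after $\ell$ losses has received at least $(\ell-c+1)^+$ interventions.}\tag{4.1}$$

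The process ends when no clock is running. Let $IT_n$ and $D_n$ be the final numbers of interventions and defaults, and put $C_n=K\,IT_n+D_n$. A policy may use the whole history and independent randomization.

**Definition 4.1.** A policy is *committed* if no bank that receives an intervention ever defaults. The two control problems are

$$V_n=\inf_{\text{all policies}}\frac{\mathbb E C_n}{n},\qquad V_n^{\rm com}=\inf_{\text{committed policies}}\frac{\mathbb E C_n}{n}.\tag{SCP}$$

We generate the process as follows. Give every in half link an independent uniform *label* in $(0,1)$. When a clock rings in market $r$, match its half link to the free in half link of that market with the smallest label, and add this label to the history. Let $z_r(t)$ be the last label revealed in market $r$ by time $t$, or $0$ if there is none.

**Lemma 4.1.** *This construction has the law described above, and showing the labels changes neither value in (SCP). Given the history at a fixed time or step, the unrevealed labels are independent, and those of market $r$ are uniform on $(z_r,1)$.*

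*Proof.* The ranks of the labels form independent uniform permutations. So each revealed link ends at a uniform free in half link of its market, as in a uniform matching. The sorted values are independent of the ranks, so they give the regulator only independent randomization.

The last claim follows by induction on the steps. Given the value and position of the minimum of independent uniform variables, the others are independent and uniform above it. The clocks and decisions use no unrevealed label. $\square$

For $y\in[0,1]^R$, let $L_v(y)$ count the in half links of $v$ whose label is at most the coordinate of $y$ for their market. By time $t$, bank $v$ has recorded $L_v(z(t))$ losses. For a bank of type $x$, the variable $L_v(y)$ has the law of the independent sum
$$L_x(y)=\sum_{r}\mathrm{Bin}(i_r,y_r).$$
Finally, $Y_r(t)$ denotes the fraction of the out half links of market $r$ that belong to banks defaulted by time $t$.

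# Part 3. The Asymptotic Control Problem with Commitment

## 5. Assumptions and definitions

We use the sparsity assumption of Xu (2017), stated for $R$ markets.

**Assumption 1.** The number $R$ is fixed. The empirical law of the types converges to a probability law $p$, and $\sum_v(|i_v|^2+|j_v|^2)=O(n)$. For every market, $\lambda_r:=\sum_x p(x)j_r>0$.

The degrees are then uniformly integrable, so $m_r/n\to\lambda_r$.

**Definition 5.1.** For $\mu\ge0$ and an integer $b\ge0$, let $Z$ be Poisson with mean $\mu$, let $q=\mathbb P(Z<b)$, and let $\alpha(\mu)=K(1+\mu)$. Put
$$J(\mu,b)=K\,\mathbb E\big[(1+Z)\mathbf 1_{(Z<b)}\big]+1-q,$$
$$J^{\rm com}(\mu,b)=\alpha(\mu)\,q+\min\{1,\alpha(\mu)\}\,(1-q),$$
and
$$\rho(K)=\sup_{\mu,b}\frac{J^{\rm com}(\mu,b)}{J(\mu,b)}.$$

To interpret this, consider many distressed banks, each needing $1+Z$ units, of which at least a fraction $q$ must be saved. Saving those with $Z<b$ costs $J$ per bank. Choosing without seeing $Z$ costs
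$$\min_{q\le u\le1}\{\alpha(\mu)u+1-u\}=J^{\rm com}(\mu,b).\tag{5.1}$$

**Proposition 5.1.** *For every $K>0$ we have $1<\rho(K)<\infty$. For $K<4$ we have $\rho(K)\le(1-\sqrt K/2)^{-1}$. For all sufficiently large $K$,*
$$\rho(K)=1+Ke^{-\mu_K},\qquad\text{where }(\mu_K-1)e^{\mu_K}=K-1.$$
*Hence $\rho(K)=\ln K-\ln\ln K+o(1)$ as $K\to\infty$.*

The proof is in Section 11.1.

## 6. Convergence of the default contagion process

The estimates of this section hold under Assumption 1 for every sequence of policies.

**Lemma 6.1.** *For every type $x$, integer $\ell$ and market $r$,*
$$\sup_y\Big|\tfrac1n\#\{v:x_v=x,\ L_v(y)=\ell\}-p(x)\,\mathbb P(L_x(y)=\ell)\Big|\overset p\to0,$$
$$\sup_{0\le u\le1}\Big|\tfrac1{m_r}\#\{\text{labels at most $u$ in market }r\}-u\Big|\overset p\to0.$$

*Proof.* Replace "$=\ell$" by "$\ge\ell$". For fixed $y$ the claim is then the law of large numbers. Both terms are monotone in $y$ and the limit is continuous, so a finite grid makes the convergence uniform. Differencing in $\ell$ gives the first claim. The second is the Glivenko–Cantelli theorem. $\square$

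**Lemma 6.2.** *Uniformly in $t$, the fraction of market $r$ revealed by time $t$ is $z_r(t)+o_p(1)$, and*
$$z_r(t)=\int_0^te^{-(t-t')}Y_r(t')\,dt'+o_p(1).\tag{6.1}$$
*In particular, $z_r(t)\le Y_r(t)+o_p(1)$ and $z_r(\infty)=Y_r(\infty)+o_p(1)$.*

*Proof.* Let $\kappa(t)$ be the revealed fraction. Lemma 6.1 gives $\kappa=z_r+o_p(1)$ uniformly. There are $m_r(Y_r-\kappa)$ running clocks in the market, so
$$\mathcal M(t)=\kappa(t)-\int_0^t(Y_r-\kappa)\,dt'$$
is a martingale. It has at most $m_r$ jumps, each of size $1/m_r$. Doob's inequality gives $\mathbb E\sup_t\mathcal M(t)^2\le4/m_r$. Solving the linear equation,
$$\kappa(t)=\mathcal M(t)+\int_0^te^{-(t-t')}\big(Y_r(t')-\mathcal M(t')\big)\,dt',$$
which proves (6.1). The last claims follow because $Y_r$ is nondecreasing. $\square$

## 7. A lower bound for all policies

A *plan* is a vector $y\in[0,1]^R$ together with numbers $f(x,\ell)\in[0,1]$, where $f=1$ if $c=0$ and $f=0$ if $\ell<c$. Here $y_r$ stands for the fraction of market $r$ that is lost. The number $f(x,\ell)$ stands for the default probability of a bank of type $x$ with $\ell$ final losses. Put
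$$d(x)=\mathbb E f(x,L_x(y)),\qquad \psi(x,\ell)=f(x,\ell)+K\big(1-f(x,\ell)\big)(\ell-c+1)^+.$$

**Definition 7.1.** The relaxed program is
$$W=\inf_{(y,f)}\ \sum_xp(x)\,\mathbb E\,\psi(x,L_x(y))\quad\text{subject to}\quad\sum_xp(x)\,j_r\,d(x)\le\lambda_ry_r\ \text{ for all }r.\tag{RP}$$

Every plan with $y=(1,\dots,1)$ is feasible, so $W<\infty$. The program decides the fate of a bank with knowledge of its final losses.

**Proposition 7.1.** *Under Assumption 1, $\liminf_nV_n\ge W$.*

*Proof.* Take policies within $1/n$ of optimal, and a subsequence along which $V_n$ tends to its lower limit. Realize the processes on one probability space. Pass to a further subsequence along which the countably many limits in Lemma 6.1 hold almost surely.

Fix an outcome where they hold. Let $f_n(x,\ell)$ be the fraction that default among the banks of type $x$ with $\ell$ final losses. If there are no such banks, put $f_n=\mathbf 1_{(c=0)}$. By a diagonal argument, choose a subsequence along which $C_n/n$ tends to its lower limit, $z(\infty)\to y$, and $f_n\to f$ pointwise. Then $(y,f)$ is a plan.

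The proportion of banks with type $x$ and $\ell$ final losses tends to $p(x)\mathbb P(L_x(y)=\ell)$. The defaulted banks own exactly the revealed out half links, of which there are $n\lambda_ry_r+o(n)$ in market $r$. By Fatou's lemma the plan is feasible. By (4.1) and Fatou's lemma, $\liminf C_n/n$ is at least the objective of this plan, hence at least $W$. Applying Fatou's lemma to the expectation finishes the proof. $\square$

## 8. A committed policy

We first compare the two kinds of decision for a single bank.

**Lemma 8.1.** *Let $X$ be a finite sum of independent Bernoulli variables, with mean $\mu$. Let $h:\mathbb N_0\to[0,1]$, $\pi=\mathbb Eh(X)$ and $\alpha=\alpha(\mu)$. Then*
$$(1-\pi)\alpha+\pi\min\{1,\alpha\}\le\rho(K)\,\mathbb E\big[h(X)+K(1-h(X))(1+X)\big].$$

*Proof.* Write $\rho=\rho(K)$. The left side minus the right side is at most $\mathbb E\varphi(X)$, where
$$\varphi(k)=\max\big\{\alpha-\rho K(1+k),\ \min\{1,\alpha\}-\rho\big\}$$
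is convex.

A convex function $\phi$ on $\mathbb N_0$ satisfies $\phi(k)\ge\phi(0)+k(\phi(1)-\phi(0))$. So replacing a Bernoulli variable by a Poisson variable of the same mean cannot decrease $\mathbb E\phi$. Replacing the summands of $X$ one at a time gives $\mathbb E\varphi(X)\le\mathbb E\varphi(Z)$, with $Z$ Poisson of mean $\mu$.

The first entry of the maximum decreases to $-\infty$. It is therefore the larger entry exactly for $k<b$, for some $b\ge0$. Thus $\mathbb E\varphi(Z)=J^{\rm com}(\mu,b)-\rho J(\mu,b)\le0$. $\square$

Fix a feasible plan $(y,f)$. To *guarantee* a bank means to intervene on it now and at each of its later losses.

**Algorithm 1.** Do nothing for a bank $v$ of type $x$, with $c\ge1$, until it records its $c$-th loss. Then proceed as follows.

1. If one of its revealed labels exceeds the coordinate $y_r$ of its market, guarantee $v$. Otherwise call $v$ *regular* and continue.
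2. Put $X_v=L_v(y)-c$ and $f_v=f(x,L_v(y))$. Let $\mu_v$ and $\pi_v$ be their conditional means given the history. Toss a coin $\xi_v\in\{0,1\}$ with mean $\pi_v$.
3. Let $v$ default if $\xi_v=1$, $\alpha(\mu_v)>1$, and $v$ is among the first $\lfloor np(x)d(x)\rfloor$ banks of type $x$ whose coin shows $1$. Otherwise guarantee $v$.

This policy is committed. By Lemma 4.1, $X_v$ is conditionally a sum of independent Bernoulli variables. There is one for each unrevealed in half link of $v$, with mean $(y_r-z_r)^+/(1-z_r)$.

**Proposition 8.1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\limsup_n\frac{\mathbb EC_n}{n}\le\rho(K)\sum_xp(x)\,\mathbb E\,\psi(x,L_x(y)).$$

The proof is in Section 11.2.

## 9. A network in which commitment is costly

We now realize Definition 5.1 with two markets. The main classes of banks have the following roles.

- Each *ordinary* bank, in class $B$, has equity $b$. It will lose its $b$ loans in market 1 with probability close to one, and an approximately Poisson number of loans in market 2.
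- A large class $Q$ collapses unless about a fraction $q$ of $B$ is saved.
- A small class $A$ owes almost all of market 1. Its banks are distressed almost immediately, but at first need little support.
- Market 2 suffers a slow cascade through classes $H_1,\dots,H_M$, which is too expensive to stop. At its end a class $F$ fails, and the resulting losses overwhelm $A$.

A committed regulator cannot afford to support $A$, so market 1 is written down first. By supporting $A$ for a while, an unrestricted regulator has market 2 written down first.

Fix a rational $\mu>0$ and an integer $b\ge1$. Choose three more parameters in the following order.

First take $\delta$ small in terms of $K,\mu,b$, with $1/\delta$ an integer. Put
$$\bar y=\mu\delta\le\tfrac14,\qquad\eta=\delta^4,\qquad t_1=1+\ln(1/\delta),\qquad q_\delta=\mathbb P\big(\mathrm{Bin}(1/\delta,\bar y)<b\big).$$
Next take an integer $M\ge2$ so large that $s=2^{-M}\bar y$ satisfies
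$$4st_1e^{8t_1}\le\delta\bar y,\tag{9.1}$$
and put $g=s\delta$. In particular, $2s\le\delta\bar y$ and $s\le\delta^9$. Finally take an integer $N\ge\delta^{-4}$, large in terms of everything else. None of these parameters depends on $n$.

A class of weight $w$ has $w\nu$ banks, where $\nu\to\infty$. Both markets have $m=\Lambda\nu$ links. The *share* of a class is the fraction of a market's out half links that it owns, divided equally among its banks.

| Class | Weight | Loans made $(i_1,i_2)$ | Equity | Share |
|---|---|---|---|---|
| $S_1$ | $\delta$ | $(0,0)$ | $0$ | $\eta$ of market 1 |
| $S_2$ | $\delta$ | $(0,0)$ | $0$ | $s$ of market 2 |
| $H_k$, $1\le k\le M$ | $\delta/M$ | $(0,N)$ | $\lceil\theta_kN\rceil$ | $2^{k-1}s$ of market 2 |
| $F$ | $\delta$ | $(0,N)$ | $\lceil\theta_FN\rceil$ | $\delta$ of market 1 |
| $A$ | $1/(\delta^3N)$ | $(N,0)$ | $1$ | $1-\delta-\eta$ of market 1 |
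| $B$ | $1$ | $(b,1/\delta)$ | $b$ | $s$ of market 2 |
| $Q$ | $1/\delta$ | $(0,N)$ | $\lceil\theta_QN\rceil$ | none |

The *levels* in the table are
$$\theta_k=2^{k-2}s,\qquad\theta_F=(1-\delta)\bar y,\qquad\theta_Q=\bar y+s(1-q_\delta+3\delta).$$
The classes $S_2,H_1,\dots,H_k$ have total share $2^ks$, which equals $\bar y$ for $k=M$.

One more class balances the markets. Its weight is $1/d_0$, where $d_0$ is a common denominator of the weights above. It owes the rest of market 2 and holds the remaining in half links of both markets. Its equity exceeds its total in degree, so it never defaults.

All weights and shares are rational. So a large, suitably divisible integer $\Lambda$ makes every degree a nonnegative integer. Let $\nu$ run through the multiples of $d_0$, and reach the intermediate values of $n$ by adding $O(1)$ isolated solvent banks. The degrees are bounded, Assumption 1 holds, and $\nu/n$ has a positive limit.

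**Definition 9.1.** Let $k^*=\lfloor(1-2\delta)\bar ym\rfloor$. The *switching policy* intervenes only on a bank that would otherwise default. It does so for class $A$ in steps $1,\dots,k^*$, and for class $B$ in all later steps.

This policy is open-loop. In the next two statements, $o_\delta(1)$ tends to zero as $\delta\to0$ with $K,\mu,b$ fixed.

**Proposition 9.1.** *Under the switching policy, $\limsup_n\mathbb EC_n/\nu\le J(\mu,b)+o_\delta(1)$.*

**Proposition 9.2.** *Under every sequence of committed policies, $\liminf_n\mathbb EC_n/\nu\ge J^{\rm com}(\mu,b)-o_\delta(1)$.*

The proofs are in Sections 11.3 and 11.4.

## 10. Main results

### 10.1. Sparse networks with several markets

**Theorem 10.1.** *For every $K>0$ and every sequence of networks satisfying Assumption 1,*
$$W\le\liminf_nV_n\le\limsup_nV_n^{\rm com}\le\rho(K)\,W.$$

*Proof.* Combine Propositions 7.1 and 8.1, and take the infimum over feasible plans. $\square$

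**Theorem 10.2.** *For every $K>0$ and $\varepsilon>0$ there is a sequence of two-market networks satisfying Assumption 1, with bounded degrees and each bank borrowing in at most one market, such that $\liminf_nV_n>0$ and*
$$\liminf_nV_n^{\rm com}\ge(\rho(K)-\varepsilon)\limsup_nV_n.$$
*The inequality remains true when $V_n$ is replaced by $\mathbb EC_n/n$ under an open-loop policy with one switch.*

*Proof.* We may assume $\varepsilon<\rho(K)-1$. The ratio $J^{\rm com}/J$ is continuous in $\mu$, and is at most $1$ when $\mu=0$ or $b=0$. So there are a rational $\mu>0$ and an integer $b\ge1$ with $J^{\rm com}/J>\rho(K)-\varepsilon/2$. Apply Propositions 9.1 and 9.2 with $\delta$ small. A positive fraction of the banks default initially, so $\liminf_n V_n>0$. $\square$

Further markets can be added among new banks that never default. Thus **$\rho(K)$ is the exact asymptotic worst-case price of commitment under Assumption 1, for every fixed $R\ge2$.**

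### 10.2. One market without sparsity

**Theorem 10.3.** *For every $K>0$ and $n\ge4$ there is a one-market network of $n$ banks, with no restriction on the degrees, for which*
$$nV_n\le K+2\qquad\text{and}\qquad nV_n^{\rm com}\ge\frac{n-3}{5}.$$

The proof is in Section 11.5. For fixed $K$, the order $n$ is the largest possible. Indeed, never intervening is a committed policy with cost at most $n$, and $nV_n\ge1$ whenever some bank defaults initially.

### 10.3. Discussion and summary

1. The loss is visible at moderate costs. The choice $(\mu,b)=(4,4)$ gives $\rho(1/2)>1.3$, where $1/2$ is the cost used in the simulations of Xu (2017). The choices $(2,1)$ and $(3.6,1)$ give $\rho(10)>2.2$ and $\rho(100)>3.6$.
2. The gain is bought with an arbitrarily small outlay. The switching policy spends at most $2\delta\nu+o_p(\nu)$ interventions on class $A$, compared with $\nu$ ordinary banks. Those interventions save almost no member of $A$: in the networks of Theorem 10.2, Step 1 of Section 11.4 also applies to this policy, so all but a fraction $\delta$ of $A$ default with high probability.
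3. In Xu's solution, support for a given kind of bank starts at some step and then never stops. The switching policy treats class $A$ in the opposite way, supporting it only at the beginning.
4. The examples are extremal constructions. The degree bound in Theorem 10.2 depends on $K$ and $\varepsilon$ and is very large. We make no claim about the size of the effect in calibrated networks.

## 11. Proofs

We write whp for "with probability tending to one".

### 11.1. Proof of Proposition 5.1

The ratio is at most $1$ for $b=0$, so let $b\ge1$. Put
$$\Delta=K\,\mathbb E\big[(\mu-Z)\mathbf 1_{(Z<b)}\big]=K\mu\,\mathbb P(Z=b-1).$$
Then $J^{\rm com}\le\alpha(\mu)q+1-q=J+\Delta$, with equality when $\alpha(\mu)\ge1$. Taking $\mu$ large shows that $\rho(K)>1$.

Since $\Delta=-K\operatorname{Cov}(Z,\mathbf 1_{(Z<b)})$, the Cauchy–Schwarz inequality gives
$$\Delta\le K\sqrt{\mu q(1-q)}\le\tfrac{\sqrt K}{2}(K\mu q+1-q)\le\tfrac{\sqrt K}2(J+\Delta).$$
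This proves the bound for $K<4$.

Next, $J\ge Kb\,\mathbb P(Z=b-1)$ and $J\ge\min\{K,1\}$. If $\mu/b\ge40$, the Chernoff bound gives $\mathbb P(Z\le b)\le e^{2b-(1-e^{-2})\mu}\le e^{-0.8\mu}$. Hence
$$\frac\Delta J\le\frac\mu b\ \text{ always},\qquad\frac\Delta J\le\max\{K,1\}\,\mu e^{-0.8\mu}\ \text{ if }\ \frac\mu b\ge40.\tag{11.1}$$
So $\rho(K)<\infty$.

Now let $K$ be large. For $b=1$ we have $\Delta/J=K\mu/(K-1+e^\mu)$. Differentiation shows that this is maximal at $\mu_K$, where it equals
$$Ke^{-\mu_K}=\frac{K(\mu_K-1)}{K-1}.$$
The defining equation gives $\mu_K=\ln K-\ln\ln K+o(1)$.

For $b\ge2$ there are two cases. If $\mu/b\le\frac34\ln K$, then $\Delta/J\le\frac34\ln K$. Otherwise $\mu/b\ge40$ and $\mu>\frac32\ln K$, so (11.1) gives $\Delta/J\le\frac32K^{-0.2}\ln K$. Both bounds are below $Ke^{-\mu_K}$ for large $K$, so the supremum is attained at $b=1$. $\square$

### 11.2. Proof of Proposition 8.1

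*Step 1: few labels above $y$ are revealed.* By the quota in Algorithm 1, at most $np(x)d(x)$ banks of a type $x$ with $c\ge1$ default. By uniform integrability, the initial defaults own $n\sum_{x:c=0}p(x)j_r+o(n)$ out half links in market $r$. Feasibility of the plan therefore shows that at most $n\lambda_ry_r+o(n)$ links are revealed there.

These links carry the smallest labels of the market. By Lemma 6.1, the total number $U_n$ of revealed labels that exceed their coordinate $y_r$ is $o_p(n)$. In particular, only $o_p(n)$ banks are guaranteed in the first item of the algorithm.

*Step 2: the quota is rarely binding.* Put $\zeta_v=\xi_v-f_v$ for regular $v$, and $\zeta_v=0$ for all other banks. We claim that $\mathbb E\zeta_v\zeta_w=0$ for $v\ne w$.

Consider the event that $w$ becomes regular at step $k$ and $v$ became regular earlier. Condition on the history just before the coin of $w$ is tossed. This determines the event and $\xi_v$. By Lemma 4.1, the variables $f_v,f_w,\xi_w$ are conditionally independent, and $\xi_w-f_w$ has conditional mean zero. Summing over $k$ and over the two orders of $v,w$ proves the claim.

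It follows that $\mathbb E\big(\sum_{v:x_v=x}\zeta_v\big)^2\le n$. So the number of banks of type $x$ whose coin shows $1$ is at most
$$\sum_{v:x_v=x}f(x,L_v(y))+o_p(n)=np(x)d(x)+o_p(n).$$
Thus $o_p(n)$ banks of each fixed type exceed the quota. Finitely many types contain all but an arbitrarily small fraction of the banks, so $o_p(n)$ banks exceed their quotas in total.

Let $\mathcal E$ consist of these banks and those guaranteed in the first item. By Cauchy–Schwarz and Assumption 1, $\sum_{v\in\mathcal E}|i_v|=o_p(n)$.

*Step 3: the cost.* For regular $v$, put $\chi_v=1$ if $\xi_v=1$ and $\alpha(\mu_v)>1$, and put $\chi_v=K(1+X_v)$ otherwise. A guaranteed regular bank receives at most $1+X_v$ interventions, apart from those at labels above $y$. Therefore
$$C_n\le\#\{v:c_v=0\}+\sum_{v\text{ regular}}\chi_v+K\Big(U_n+\sum_{v\in\mathcal E}|i_v|\Big).$$
The last term is $o_p(n)$ and deterministically $O(n)$, so its expectation is $o(n)$.

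Given the history at the step where $v$ becomes regular, the mean of $\chi_v$ is
$$(1-\pi_v)\alpha(\mu_v)+\pi_v\min\{1,\alpha(\mu_v)\}.$$
By Lemma 8.1 with $h(k)=f(x_v,c_v+k)$, this is at most $\rho(K)$ times the conditional mean of $\psi(x_v,L_v(y))$. Since $\psi\ge0$, and $\psi=1$ when $c=0$, we obtain
$$\mathbb EC_n\le\rho(K)\sum_v\mathbb E\,\psi(x_v,L_v(y))+o(n).$$
Finally $\psi\le1+K|i|$, so uniform integrability gives the stated limit. $\square$

### 11.3. Proof of Proposition 9.1

Here and in Section 11.4, write $J=J(\mu,b)$ and $J^{\rm com}=J^{\rm com}(\mu,b)$. The degrees are bounded, so $C_n/\nu$ is bounded and it suffices to prove both propositions whp. We use Lemma 6.2 freely to pass between $z_r$ and $Y_r$.

**Lemma 11.1.** *Let $N$ be large. Under any sequence of policies, whp the following hold for each of the classes $H_k,F,Q$, where $\theta$ denotes its level.*

*(a) At every time with $z_2(t)\le\theta-g$, at most a fraction $g$ of the class has defaulted.*

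*(b) If $z_2(\infty)\ge\theta+g$ and $C_n\le J^{\rm com}\nu$, at least a fraction $1-g$ of the class defaults.*

*Proof.* In (a), a defaulted bank has at least $\theta N$ labels below $\theta-g$. By Chebyshev's inequality and the law of large numbers, the fraction of such banks is at most $1/(g^2N)+o_p(1)$.

In (b), all but a fraction $1/(g^2N)+o_p(1)$ of the class record at least $(\theta+g/2)N$ losses. By (4.1), each survivor among them costs at least $KgN/2$. If the class has weight $w$, its surviving fraction is therefore at most
$$\frac1{g^2N}+\frac{2J^{\rm com}}{KwgN}+o_p(1).$$
For large $N$, both bounds are below $g$ whp. $\square$

Run the switching policy. Let $t^*$ be the time of step $k^*$, or the end of the process if that comes first. The following statements hold whp.

*Interventions on $A$.* We have $z_2(t^*)\le(1-2\delta)\bar y+o_p(1)\le\theta_F-g$. By Lemma 11.1(a), at most a fraction $g$ of $F$ has defaulted by time $t^*$. No bank of $A$ has defaulted by then. Hence $Y_1(t^*)\le\eta+g\delta$ and $z_1(t^*)\le2\eta$. The number of interventions on $A$ is at most the number of its labels below $2\eta$, which is
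$$\frac{\nu}{\delta^3N}\cdot N\cdot2\eta+o_p(\nu)=2\delta\nu+o_p(\nu).$$

*Defaults.* A bank of $B$ can default only up to time $t^*$. It must then have a market 1 label below $2\eta$, or at least $b$ market 2 labels below $\bar y$. So the fraction of $B$ that defaults is at most
$$1-q_\delta+2b\eta+o_p(1)\le1-q_\delta+\delta.$$
Consequently $Y_2(\infty)\le\bar y+s(1-q_\delta+\delta)=\theta_Q-2g$, and
$$z_2(\infty)\le\theta_Q-g\le\bar y+2s\le(1+\delta)\bar y.$$
By Lemma 11.1(a), at most a fraction $g$ of $Q$ defaults. The defaults outside $B$ thus number at most $\big(4\delta+1/(\delta^3N)+g/\delta\big)\nu\le6\delta\nu$.

*Interventions on $B$.* There are none unless the process passes step $k^*$. In that case $z_1(t^*)+z_2(t^*)=(1-2\delta)\bar y+o_p(1)$. Since $2\eta<\delta\bar y$ for small $\delta$, this gives $z_2(t^*)\ge(1-3\delta)\bar y$.

For a bank of $B$, let $Z^-$ and $Z^+$ count its market 2 labels below $(1-3\delta)\bar y$ and $(1+\delta)\bar y$, respectively. A bank that receives an intervention was solvent without help at time $t^*$, so $Z^-<b$. It records at most $b+Z^+$ losses, so it receives at most $1+Z^+$ interventions. By the law of large numbers, the interventions on $B$, divided by $\nu$, are at most
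$$\mathbb E\big[(1+Z^-)\mathbf 1_{(Z^-<b)}\big]+\mathbb E[Z^+-Z^-]+o_p(1).$$

Here $\mathbb E[Z^+-Z^-]=4\delta\mu$. As $\delta\to0$, the law of $Z^-$ tends to the Poisson law of mean $\mu$, and $q_\delta\to q$. Adding the three contributions gives $C_n/\nu\le J+o_\delta(1)$ whp. $\square$

### 11.4. Proof of Proposition 9.2

There is nothing to prove on the event $C_n>J^{\rm com}\nu$. The statements below hold on its complement, outside events whose probability tends to zero.

*Step 1: class $A$ is too expensive to save.* Let $0\le k<M$, and suppose that at least a fraction $1-g$ of each of $H_1,\dots,H_k$ defaults. Then
$$z_2(\infty)\ge(1-g)2^ks-o_p(1)\ge\theta_{k+1}+g.$$
By Lemma 11.1(b), at least a fraction $1-g$ of $H_{k+1}$ also defaults. By induction this holds for all the classes $H_k$, and
$$z_2(\infty)\ge(1-g)\bar y-o_p(1)\ge\theta_F+g.\tag{11.2}$$
The last inequality uses $g(1+\bar y)<\delta\bar y$. So at least a fraction $1-g$ of $F$ defaults, and $z_1(\infty)\ge\delta/2$.

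For large $N$, all but a fraction $\delta/2$ of $A$ have at least $\delta N/4$ labels below $\delta/2$. Each survivor among them costs at least $K\delta N/4$. As $A$ has $\nu/(\delta^3N)$ members, these survivors form a fraction at most $4J^{\rm com}\delta^2/K\le\delta/2$. Hence at most a fraction $\delta$ of $A$ survives. This step has not used commitment.

*Step 2: many ordinary banks survive.* If $z_2(\infty)\ge\theta_Q+g$, Lemma 11.1(b) gives at least $(1-g)\nu/\delta>J^{\rm com}\nu$ defaults, which is excluded. So, with $u$ the surviving fraction of $B$,
$$(1-g)\bar y+s(1-u)\le Y_2(\infty)\le\bar y+s(1-q_\delta+4\delta)+o_p(1).$$
Since $g=s\delta$ and $\bar y\le1/4$, this gives
$$u\ge q_\delta-5\delta.\tag{11.3}$$

*Step 3: market 1 is written down early.* Since $Y_1\ge\eta$, equation (6.1) gives $z_1(1)\ge\eta/2$. For large $N$, all but a fraction $\delta$ of $A$ have therefore recorded a loss by time $1$. At its first loss, such a bank either defaults or receives an intervention. In the second case it survives to the end, because the policy is committed.

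By Step 1, at least a fraction $1-2\delta$ of $A$ has thus defaulted by time $1$. So $Y_1(1)\ge1-4\delta$, and (6.1) yields
$$z_1(t_1)\ge(1-4\delta)(1-\delta)-o_p(1)\ge1-5\delta.$$

Let $G$ be the set of banks of $B$ that are solvent at time $t_1$ and have by then lost all their $b$ loans in market 1. At most a fraction $6b\delta$ of $B$ has a market 1 label above $1-5\delta$. Hence
$$|G|\ge(u-6b\delta)\nu.\tag{11.4}$$
By (4.1), every bank of $G$ has received an intervention. So every bank of $G$ survives to the end.

*Step 4: market 2 is written down late.* By Lemma 11.1(a), more than a fraction $g$ of $H_k$ can have defaulted at time $t$ only if
$$z_2(t)>\theta_k-g\ge2^{k-3}s.$$
Summing a geometric series, the classes $H_k$ satisfying this inequality have total share at most $8z_2(t)$. The other classes $H_k$ contribute at most $g\bar y$ to $Y_2(t)$, while $S_2$ and $B$ contribute at most $2s$. Hence $Y_2(t)\le3s+8z_2(t)$. By (6.1),
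$$z_2(t)\le4st_1+8\int_0^tz_2(t')\,dt'\qquad(t\le t_1).$$
Gronwall's inequality and (9.1) give $z_2(t_1)\le\delta\bar y$.

*Step 5: the rescued banks have typical losses.* In this paragraph we condition only on the history at time $t_1$, which determines $G$ and $z_2(t_1)$. Suppose $z_2(t_1)\le\delta\bar y$. The banks of $G$ have $|G|/\delta$ in half links in market 2. By Lemma 4.1, their labels lie below $\theta_F$ independently, each with probability at least $(1-2\delta)\bar y$. For a label already revealed, this probability is one. By Chebyshev's inequality, with conditional probability $1-O(1/\nu)$, at least $(1-2\delta)\mu|G|-\delta\nu$ of these labels lie below $\theta_F$.

By (11.2), all these loans are eventually lost. By (4.1), a bank of $G$ with $k$ losses in market 2 receives at least $1+k$ interventions. Together with (11.4), this gives
$$\frac{C_n}\nu\ge1-u+K\big(1+(1-2\delta)\mu\big)(u-6b\delta)-K\delta\ge1-u+\alpha(\mu)u-O(\delta).$$
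The implied constant depends only on $K,\mu,b$. By (11.3), (5.1) and $q_\delta\to q$, the right side is at least $J^{\rm com}-o_\delta(1)$. $\square$

### 11.5. Proof of Theorem 10.3

Let $\beta=\frac12\mathbb P(\mathcal N\ge4\sqrt n+13)$, where $\mathcal N$ is standard normal. Fix an integer $N\ge\max\{8/\beta,\,4n/(K\beta)\}$. Let $a$ be a large even integer and put $m=Na$. All limits in this proof are as $a\to\infty$.

| Bank | Loans made | Equity | Loans owed |
|---|---|---|---|
| $S$ | $0$ | $0$ | $a$ |
| $A$ | $N$ | $1$ | $a$ |
| $H$ | $m/2$ | $c_H=a/2+\lceil\sqrt{na}\,\rceil$ | $m-2a$ |

The other $n-3$ banks owe nothing and share the remaining $m/2-N$ in half links as evenly as possible. Each has equity equal to half its in degree, rounded up. Let $X_k$ count the in half links of $H$ among those with the $k$ smallest labels.

*An uncommitted policy.* Intervene at every loss of $A$ during the first $a$ steps, and do nothing else. The expected number of interventions is $aN/m=1$.

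The variable $X_a$ is hypergeometric, with mean $a/2$ and variance at most $a/4$. So $H$ defaults during these steps with probability at most $1/(4n)$. Otherwise the process ends at step $a$. By that step each of the other $n-3$ banks has lost a fraction $1/N+o_p(1)$ of its loans, so it is solvent whp. The expected cost is at most $K+1+\frac14+o(1)\le K+2$.

*Committed policies.* Let $E$ be the event that $A$ records a loss in the first $a/2$ steps and $|X_{a/2}-a/4|\le\sqrt a$. Then
$$\mathbb P(E)\ge1-\Big(1-\frac1{2N}\Big)^N-\frac18>\frac14.$$
Condition on a history in $E$ through step $a/2$. The unrevealed in half links are then in uniformly random order. There are two cases, and the estimates in both are uniform over such histories.

Suppose first that $A$ has defaulted. Then there are at least $2a$ steps. Since $X_{2a}=a+o_p(a)$, whp $H$ either receives at least $a/4$ interventions or defaults. If it defaults, every link is revealed. Each of the other $n-3$ banks then defaults or receives a number of interventions that tends to infinity. So the conditional expected cost is at least $n-3-o(1)$.

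Suppose instead that $A$ has been rescued, so that it never defaults. The variable $X_a-X_{a/2}$ is conditionally hypergeometric. For large $a$, its mean is at least $a/4-\sqrt a$ and its variance is at least $a/16$. A hypergeometric variable whose variance tends to infinity is asymptotically normal. Hence, for large $a$, the event $X_a\ge c_H+\sqrt a$ has conditional probability at least $\beta$.

The expected number of in half links of $A$ among the $a$ largest labels is at most $Na/(m-a/2)\le2$. So this number exceeds $N/2$ with probability at most $4/N\le\beta/2$. Thus, with conditional probability at least $\beta/2$, it is at most $N/2$ and also $X_a\ge c_H+\sqrt a$.

On that event, either $H$ receives at least $\sqrt a\ge N/2$ interventions, or $H$ defaults. If $H$ defaults, then $m-a$ links are revealed and $A$ receives at least $N/2$ interventions. The conditional expected cost is therefore at least $KN\beta/4\ge n$.

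Combining the two cases, every committed policy has expected cost at least $\frac14(n-3)-o(1)$. This is at least $(n-3)/5$ for large $a$. $\square$

# Part 4. Summary

The rule that a rescued bank should never be abandoned does not extend from one market to two. With two markets, temporary support changes the order in which losses become known, and the regulator can use that order to choose whom to save. For sparse networks with unit loans, this is worth at most the factor $\rho(K)$ asymptotically, for any fixed number of markets. Two markets with bounded degrees approach that factor for every $K$. Without sparsity, no factor depending only on $K$ is possible, even in one market.
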